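# How many legs does a good deal need? Local tests of compatibility between option prices and the CVaR

Claude

*Autonomous unpublished manuscript*

**A.M.S.** 91G20, 91G70, 41A29

**J.E.L.** G11, G13

**Key-words** Good deal; Conditional value at risk; Option chain; Good deal size; Convex interpolation.

**Abstract.** Consider European calls with a common underlying asset and maturity. Static arbitrage is revealed by portfolios of at most three calls. We ask how many calls ("legs") are needed to reveal a good deal, that is, a costless portfolio with negative $CVaR$. Suppose that the underlying has a density $\varphi$ with $\varphi^{-1/3}$ convex, and that the strikes are interior to its support. This covers log-concave laws and log-normal laws with log-variance at most $4/3$. Then, for any strikes and bid-ask spreads, the absence of good deals with $k\ge5$ legs excludes all good deals once the tail probability of the $CVaR$ is divided by a factor depending only on $k$. The factor is at most $9$ for five legs and is $1+O(k^{-2})$. This order is optimal, and no finite factor works for four legs. Without spreads, and for continuous positive densities, we find the best factor for every $k$ in the limit of close strikes. We deduce estimates for the good deal size, and the best constants in the finiteness principle for convex $C^{1,1}$ interpolation on the line.

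## 1 Introduction

Arbitrage free prices may be incompatible with a risk measure, in the sense that a costless portfolio has negative risk. Balbás, Garrido and Okhrati (2016) introduced a measure $\tilde N$ of the size of these good deals ($GD$). They illustrated it with a market of thirty calls, where they reported a $GD$ involving eleven of them.

An arbitrage never has to be so complicated. Model-independent arbitrage among calls with a common maturity is detected by spreads and butterflies (Carr and Madan, 2005, Davis and Hobson, 2007), so three legs suffice however long the list of strikes is. We will study whether a $GD$ can be hidden from everyone who only inspects portfolios with few legs.

Write $c=1/(1-\alpha)$, where $\alpha$ is the confidence level of the $CVaR$. We look for the least factor $G$ such that the absence of $k$-leg good deals at level $c$ excludes every good deal at level $Gc$. The answer will be governed by the following numbers.

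| Legs $k$ | $\le4$ | 5, 6 | 7, 8 | 9, 10 | $k\to\infty$ |
|---|---|---|---|---|---|
| $\Gamma$ | $\infty$ | $2$ | $(3+2\sqrt2)/4$ | $32/25$ | $1+4\pi^2k^{-2}+O(k^{-3})$ |

If the density $\varphi$ of the underlying is continuous and positive on some interval, no factor below $\Gamma$ works for all strikes and prices (Theorem 8). For close strikes in a compact part of such an interval, and no spreads, $\Gamma$ is the exact limiting factor. If $\varphi^{-1/3}$ is convex, the factor $1+8(\Gamma-1)$ works for arbitrary interior strikes and arbitrary spreads (Theorem 6). Allowing spreads will let us pass from the existence of good deals to their size $\tilde N$ (Corollary 10).

Armstrong and Brigo (2022) search for good deals in option markets by linear programming, and Herdegen and Khan (2022) give dual characterizations of their absence. These criteria involve all the securities at once, and we know of no earlier bound on the number of legs that is independent of the number of strikes.

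The closest mathematical precedents concern interpolation, which corresponds to a constant density. Favard (1940) compared global and three-point bounds on the second derivative, without convexity. Iliev and Pollul (1984) studied convex interpolants with least second derivative. Drake (2024) proved that five points, and no fewer, control convex $C^{1,1}$ interpolation on the line, with factor $2$ for finite sets of exact data. Thus, in the unweighted problem, the threshold five and the upper bound $2$ are due to Drake. Our contributions are the optimal constant for every $k$, interval data, and non-constant densities. The device of averaging over translates of a window is borrowed from IMS localization in spectral theory (Cycon *et al.*, 1987).

Section 2 will fix the framework. Section 3 will construct the constants, prove the upper and lower bounds, and revisit the thirty-call example. Section 4 will deal with the $GD$ size and with convex interpolation. Section 5 concludes.

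## 2 Preliminaries and Notations

The interest rate is zero, and the final value $S\ge0$ of the underlying belongs to $L^2$ and has a density $\varphi$. Fix strikes $0=K_0<K_1<\dots<K_m$ and let $S_j=(S-K_j)^+$, so that $S_0=S$. Security $S_j$ has bid and ask prices $\underline p_j\le\overline p_j$. There are *no spreads* if both equal a number $p_j$ for every $j$.

A portfolio is identified with its pay-off function $f$, and $\Pi(f)$ denotes the income from selling it:

$$f(s)=w+\sum_{j=0}^m w_j(s-K_j)^+,\qquad \Pi(f)=w+\sum_{j=0}^m\min\{w_j\underline p_j,\,w_j\overline p_j\}.$$

The $w_j$ are its *positions*. Its *legs* are the strikes $K_j$, $j\ge1$, with $w_j\neq0$. The riskless and underlying assets are not counted. We write $\mathbb E(f)$ for $\mathbb E(f(S))$.

For a *level* $c=1/(1-\alpha)\ge1$, let $\rho_c=CVaR_\alpha$ and $\Delta_c=\{z;\ 0\le z\le c,\ \mathbb E(z)=1\}$. We will use the standard representations (see Rockafellar and Uryasev, 2000, Rockafellar *et al.*, 2006)

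$$\rho_c(-f)=\max_{z\in\Delta_c}\mathbb E(zf)=\inf_{t\in\mathbb R}\left\{t+c\,\mathbb E\big((f-t)^+\big)\right\}.\tag{1}$$

The sale of $f$ is a *$GD$ at level $c$* if $\rho_c(\Pi(f)-f)<0$. Scaling it sends the risk to $-\infty$ at no cost. The following criterion is well known.

**Proposition 1** *For a set $J$ of positive strikes, the following statements are equivalent.*

*a) No $GD$ at level $c$ has all its legs in $J$.*

*b) $\Pi(f)\le c\,\mathbb E(f^+)$ for every $f$ with legs in $J$.*

*c) Some $z\in\Delta_c$ satisfies $\underline p_j\le\mathbb E(zS_j)\le\overline p_j$ whenever $K_j\in J\cup\{0\}$.*

**Proof.** Statement *a)* says that $\Pi(f)\le\rho_c(-f)$ for these portfolios. Since $f-t$ has the same legs as $f$, the last expression in (1) gives the equivalence with *b)*. The vectors $(\mathbb E(zS_j))_j$, $z\in\Delta_c$, form a compact convex set. A vector $(w_j)$ strictly separating it from the box of quotes is precisely a portfolio with $\rho_c(-f)<\Pi(f)$. $\square$

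The next assumption will be imposed only where stated.

**Assumption 1** *The set $\{\varphi>0\}$ is an open interval containing $K_1,\dots,K_m$, and $\varphi^{-1/3}$ is convex on it.* $\square$

**Remark 2** The convexity holds for log-concave densities, because the exponential of a convex function is convex. If $\log S$ is normal with variance $v$, then $g=\varphi^{-1/3}=\exp(Q(\log s))$ with $Q''=1/(3v)$, and

$$s^2g''/g=Q''+(Q')^2-Q'\ge\frac1{3v}-\frac14 .$$

Hence it also holds for log-normal laws with $v\le4/3$. $\square$

## 3 Counting the legs of a good deal

We will reduce a $GD$ to one with an alternating pay-off, and then cut this pay-off into short pieces. Prices will add exactly, so the only loss will come from the terms $\mathbb E(f^+)$.

### 3.1 The constants

Let $H(a,b)=2ab/(a+b)$, with $H(0,0)=0$. For $n\ge1$ define

$$\Lambda_n=\max\left\{\sum_{j=1}^nH(y_{j-1},y_j);\ y_j\ge0,\ \sum_{j=0}^ny_j=1\right\},\qquad\Gamma_n=\frac1{\Lambda_n}.\tag{2}$$

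Set $\Lambda_0=0$ and $\Gamma_0=\infty$. The constant $\Gamma_n$ will correspond to $2n+3$ and $2n+4$ legs.

**Lemma 3** *Let $n\ge1$.*

*a) Problem (2) has a solution with $y_j=y_{n-j}>0$. The numbers $t_0=1$, $t_{n+1}=0$ and $t_j=y_j/(y_{j-1}+y_j)$, $1\le j\le n$, satisfy*

$$2(1-t_j)^2+2t_{j+1}^2=\Lambda_n,\qquad j=0,\dots,n.\tag{3}$$

*b) Extend $y$ by zero to $\mathbb Z$ and put $\hat x_j=\Gamma_nH(y_{j-1},y_j)$. Then $\hat x$ is a probability vector on $\{1,\dots,n\}$, $\hat x_j\le2\Gamma_n\min\{y_{j-1},y_j\}$, and*

$$\sum_{j=1}^n\frac{\hat x_j^2}{y_j}=\sum_{j=1}^n\frac{\hat x_j^2}{y_{j-1}}=\Gamma_n,\qquad\sum_{j=0}^{n+1}\frac{(y_j-y_{j-1})^2}{y_j+y_{j-1}}=2(1-\Lambda_n).\tag{4}$$

*c) $\dfrac{\pi}{n+5}\le\sqrt{1-\Lambda_n}\le\tan\dfrac\pi{n+3}$. In particular, $\Gamma_n=1+\pi^2n^{-2}+O(n^{-3})$.*

**Proof.** *a)* The objective is concave, so a solution may be averaged with its reversal. Since $H(a,b)\le(a+b)/2$, we have $\Lambda_n\le1$. If a zero entry were adjacent to a positive one, raising it to $\varepsilon$ and normalizing would give at least $(\Lambda_n+2\varepsilon-o(\varepsilon))/(1+\varepsilon)>\Lambda_n$. Thus all entries are positive, and consequently $\Lambda_n<1$. Equations (3) are the Lagrange conditions, whose multiplier is $\Lambda_n$ by homogeneity.

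*b)* The first two sums in (4) agree by symmetry, and their average is $\sum\hat x_j^2/H(y_{j-1},y_j)=\Gamma_n$. For the third, use $(a-b)^2/(a+b)=a+b-2H(a,b)$. The other claims are immediate.

*c)* Put $\theta=\sqrt{1-\Lambda_n}$, $b_j=2t_j-1$ and $d_j=b_j-b_{j+1}$. Then $\sum d_j=2$, and (3) becomes

$$d_j=\theta^2+\tfrac12(b_j^2+b_{j+1}^2),\qquad\text{or}\qquad\theta^2+b_jb_{j+1}=d_j(1-d_j/2).$$

Since $\Lambda_n\ge\Lambda_1=1/2$, (3) gives $(1-t_j)+t_{j+1}\ge1/2$, so $0<d_j\le1$. The angle $\beta_j=\arctan(b_j/\theta)-\arctan(b_{j+1}/\theta)$ has tangent $\theta/(1-d_j/2)$. Therefore

$$\arctan\theta\le\beta_j\le\theta(1+d_j).$$

These $n+1$ angles add up to $\pi-2\arctan\theta$. Hence $(n+3)\arctan\theta\le\pi\le(n+5)\theta$. $\square$

Solving (3) with $t_{n+1-j}=1-t_j$ gives $t_1=1/2$, $2-\sqrt2$ and $5/8$ for $n=1,2,3$. Since $\Lambda_n=2t_1^2$, this yields the table in the Introduction.

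### 3.2 Alternating portfolios

A *grid* is a subset $a_1<\dots<a_r$ of $\{K_0,\dots,K_m\}$. A portfolio whose positions vanish off the grid is constant on $[0,a_1]$. We use as its coordinates the values $v_i=f(a_i)$, $i\le r$, and its final slope $v_{r+1}$.

The portfolio is *alternating* if $v_i\ge0$ for the indices of one parity and $v_i\le0$ for the others. The corresponding grid points are called *peaks* and *troughs*. Every $f$ on the grid is a sum $f_1+f_2$ of two alternating portfolios: $f_1$ keeps the coordinates with $(-1)^iv_i>0$ and sets the others to zero, and $f_2=f-f_1$.

**Lemma 4** *a) $(\lambda f_1+\mu f_2)^+=\lambda f_1^++\mu f_2^+$ for all $\lambda,\mu\ge0$.*

*b) Call a portfolio on the grid conforming if its positions are non-positive at peaks and non-negative at troughs. Alternating portfolios with these peaks are conforming, and $\Pi$ is additive on conforming portfolios.*

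*c) If there is a $GD$ at level $c'$, then $\Pi(f)>c'\mathbb E(f^+)$ for an alternating $f$ on some grid. Without spreads, the full grid may be used.*

**Proof.** *a)* On each interval determined by the grid, $f$ is a non-negative combination of at most two consecutive coordinates. If they have opposite signs, one of $f_1,f_2$ vanishes there. Otherwise $f_1$ and $f_2$ have the same sign there.

*b)* The position at $a_i$ is the right slope minus the left slope, the latter being zero at $a_1$. This gives the signs. Conforming portfolios all use the same side of each quote.

*c)* Let $\Phi(f)=\Pi(f)-c'\mathbb E(f^+)$, which is positive somewhere by Proposition 1. Without spreads, $\Phi(f)=\Phi(f_1)+\Phi(f_2)$ on the full grid, and we are done.

In general, choose $f$ with $\Phi(f)>0$ and as few non-zero positions as possible. It is not constant. Take the strikes of these positions as the grid, and consider

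$$f_{(t)}=(1+t)f_1+(1-t)f_2 .$$

Let $[t_-,t_+]\subset[-1,1]$ be the largest interval around $0$ in whose interior none of these positions vanishes. By *a)*, $\Phi(f_{(t)})$ is affine on this interval, so it is positive at one endpoint. By minimality, no position vanishes there. That endpoint is therefore $1$ or $-1$, and $2f_1$ or $2f_2$ is the required portfolio. $\square$

Next we estimate the cost of cutting between a peak and an adjacent trough. Let $u\in[0,d]$ be the distance from the peak, and normalize $f(u)=1-u/\zeta$, with $0<\zeta\le d$. Multiplying the peak value by $x\ge0$ and the trough value by $y\ge0$ gives

$$f_{x,y}(u)=yf(u)+(x-y)\Big(1-\frac ud\Big)=x-\frac{yu}\zeta-\frac{(x-y)u}d.\tag{5}$$

**Lemma 5** *Let $(x_j)$ and $(y_j)$ be finitely supported probability vectors, and put $e=\sum_jf_{x_j,y_j}^+-f^+$.*

*a) We have $e=\sum e_j$, where $e_j=f_{x_j,y_j}^+-f_{x_j,y_j}1_{\{u<\zeta\}}\ge0$. If $y_j>0$, then $e_j(u)\le|x_j-y_ju/\zeta|$ between $\zeta$ and $\zeta x_j/y_j$, and $e_j=0$ elsewhere.*

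*b) If $\Gamma=\sum_{x_j>0}x_j^2/y_j<\infty$, then every bounded non-increasing $\psi\ge0$ satisfies*

$$\int_0^de\,\psi\le(\Gamma-1)\int_0^df^+\psi .$$

**Proof.** *a)* The functions $f_{x_j,y_j}$ add up to $f$, which gives the decomposition. By (5), $f_{x,y}$ lies between $y(1-u/\zeta)$ and $x-yu/\zeta$. This gives the bound and the support of $e_j$.

*b)* Note that $\Gamma\ge1$ by the Cauchy–Schwarz inequality. With $t=\zeta/d$, convexity of the reciprocal gives, for $x,y>0$,

$$\int_0^df_{x,y}^+=\frac\zeta2\,\frac{x^2}{tx+(1-t)y}\le\frac\zeta2\left(tx+(1-t)\frac{x^2}y\right).$$

Summing, $D=e-(\Gamma-1)f^+$ has non-positive integral. On $[0,\zeta]$ the function $e$ is convex, non-negative and zero at $0$, so $D$ is non-decreasing there. On $[\zeta,d]$ we have $D\ge0$. Thus $D\le0$ before some point $u_1$ and $D\ge0$ after it, and $\int D\psi\le\psi(u_1)\int D\le0$. $\square$

### 3.3 The upper bound

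For an interval $I$, write $\omega(I)=\sup_I\varphi/\inf_I\varphi$.

**Theorem 6** *Let $n\ge1$ and $c\ge1$, and consider any of the following cases.*

*a) Assumption 1 holds and $C=8$.*

*b) $C=\omega([K_1,K_m])<\infty$.*

*c) There are no spreads and $C=\max_{1\le j<m}\omega([K_j,K_{j+1}])<\infty$.*

*If no $GD$ at level $c$ has at most $2n+3$ legs, then there is no $GD$ at level*

$$c'=\big(1+C(\Gamma_n-1)\big)\,c .$$

*Without spreads, it suffices to test portfolios whose legs lie among $2n+3$ consecutive strikes.*

**Proof.** Write $\Gamma=\Gamma_n$. Suppose there is a $GD$ at level $c'$, and take $f$ as in Lemma 4*c*, on the full grid if there are no spreads. We will write $f$ as a finite sum of conforming portfolios $g$, each with legs among $2n+3$ consecutive grid points, such that

$$\sum_g\mathbb E(g^+)-\mathbb E(f^+)\le C(\Gamma-1)\,\mathbb E(f^+).\tag{6}$$

Proposition 1 will then give the contradiction

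$$\Pi(f)=\sum_g\Pi(g)\le c\sum_g\mathbb E(g^+)\le c'\,\mathbb E(f^+).$$

We may assume that the grid has at least two positive strikes. Renumber them by consecutive integers so that the peaks are odd. The intervals between them will be called *edges*.

*Step 1: the pieces.* Take $y$ from Lemma 3. At each peak choose a probability vector $x$ on $\{0,\dots,n+1\}$, extended by zero. It will be $\hat x$ unless otherwise stated. For $\ell\in\mathbb Z$ define a portfolio $f^\ell$ on the grid by

$$f^\ell(a_{2i})=y_{i-\ell}\,f(a_{2i}),\qquad f^\ell(a_{2i-1})=x_{i-\ell}\,f(a_{2i-1}).$$

To the left of the first positive strike, let $f^\ell$ be $f$ times the weight used at that strike. Do the same to the right of the last one.

The $f^\ell$ are alternating with the same peaks as $f$, and they add up to $f$. If $x=\hat x$ at every peak, the legs of $f^\ell$ lie in

$$\{a_{2\ell-1},\dots,a_{2\ell+2n+1}\}.\tag{7}$$

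The excess $e=\sum_\ell(f^\ell)^+-f^+$ is non-negative and vanishes off the edges. It also vanishes on the edges of a peak where $f=0$. At any other peak Lemma 5 applies, with weights $(x_j,y_{j-1})$ on the left edge and $(x_j,y_j)$ on the right edge.

*Step 2: cases b) and c).* By (4) and Lemma 5*b* with $\psi=1$, every edge $I$ satisfies

$$\int_Ie\,\varphi\le(\sup_I\varphi)(\Gamma-1)\int_If^+\le\omega(I)(\Gamma-1)\int_If^+\varphi .$$

Summing over the edges proves (6).

*Step 3: case a).* If the first positive strike is a peak, take $x_j=y_j$ there. If the last one is a peak, take $x_j=y_{j-1}$. The excess on the adjacent edge is then zero. No leg outside (7) is created, since there is no further positive strike in the grid.

Consider now a peak $a$ with two edges and $f(a)>0$. By homogeneity, suppose $f(a)=1$. Since $\varphi^{-1/3}$ is convex, $\varphi$ is unimodal, and it does not increase as we move away from $a$ on at least one side. Suppose this is the left side; the other case is its mirror image. Let $d_+$ and $\zeta_+$ be the parameters of the right edge, and put $u^*=\min\{d_+,2\Gamma\zeta_+\}$.

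*First alternative: $\varphi(a+u)\le8\varphi(a)$ for $0\le u\le u^*$.* Keep $x=\hat x$. On the left edge, Lemma 5*b* gives $\int e\varphi\le(\Gamma-1)\int f^+\varphi$. On the right edge, $e$ vanishes beyond $u^*$ by Lemmas 3*b* and 5*a*. Let

$$\psi(u)=\max_{u\le u'\le u^*}\varphi(a+u')\quad(u\le u^*),\qquad\psi(u)=0\quad(u>u^*).$$

Unimodality gives $\psi(u)\ge\varphi(a+u)\ge\min\{\varphi(a),\psi(u)\}\ge\psi(u)/8$ on $[0,u^*]$. Hence, on the right edge,

$$\int e\varphi\le\int e\psi\le(\Gamma-1)\int f^+\psi\le8(\Gamma-1)\int f^+\varphi .$$

*Second alternative: $\varphi(a+u_0)>8\varphi(a)$ for some $0<u_0\le u^*$.* Then $\varphi\ge\varphi(a)$ on $[a,a+u_0]$, and $\zeta_+\ge u_0/(2\Gamma)$. Therefore

$$\int_a^{a+d_+}f^+\varphi\ge\varphi(a)\int_0^{u_0/(2\Gamma)}\Big(1-\frac{2\Gamma u}{u_0}\Big)du=\frac{\varphi(a)u_0}{4\Gamma}.\tag{8}$$

The convex function $\varphi^{-1/3}$ loses at least half its value between $a$ and $a+u_0$. With $\tau=1/(2u_0)$, this implies

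$$\varphi(a-u)\le\frac{\varphi(a)}{(1+\tau u)^3}\quad(u\ge0),\qquad\mathbb P(S\le a)\le\varphi(a)u_0.\tag{9}$$

Choose $x_j=y_j$ at this peak, so that the excess on the right edge is zero. On the left edge, let $\sigma=\tau\zeta$, where $\zeta$ is the parameter of that edge. By Lemma 5*a* and (9), a piece with weights $(x,y)$, $y>0$, contributes at most

$$\varphi(a)\int_\zeta^{\zeta x/y}\frac{x-yu/\zeta}{(1+\tau u)^3}\,du=\frac{\varphi(a)\,\zeta\,(x-y)^2}{2(1+\sigma)^2(y+\sigma x)}\le\varphi(a)u_0\,\frac{(x-y)^2}{x+y}.\tag{10}$$

The last step uses $(1+\sigma)^2(y+\sigma x)\ge\sigma(x+y)$.

One piece $f^\ell$ remains, with weights $(y_0,0)$. It vanishes up to the left trough and then rises to $y_0$ at $a=a_{2\ell-1}$, so it has a leg outside (7). Put

$$h=(y_0-f^\ell)\,1_{[0,a]}\ge0,$$

and replace $f^\ell$ by the two portfolios $f^\ell+h$ and $-h$. The first is constant to the left of $a$ and decreasing on the right edge. It is therefore conforming, and the unwanted leg has disappeared. The second has a positive position at the trough and a negative one at $a$. It is conforming, has two consecutive legs, and has zero positive part.

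This piece now contributes $\mathbb E(e_0+h)$ on the left of $a$, where $e_0\le f^\ell$ is its term in Lemma 5*a*. By (9), this is at most $y_0\,\mathbb P(S\le a)\le\varphi(a)u_0y_0$, which is the last expression in (10) for $(x,y)=(y_0,0)$.

By (4) and (8), the total excess due to this peak is at most

$$2\varphi(a)u_0(1-\Lambda_n)\le8\Gamma(1-\Lambda_n)\int_a^{a+d_+}f^+\varphi=8(\Gamma-1)\int_a^{a+d_+}f^+\varphi .$$

A piece can be modified at most once at each end, and the two modifications concern disjoint half-lines. After them, all its legs lie in (7). Every edge belongs to exactly one peak, so summing over the peaks proves (6). $\square$

### 3.4 Optimality of the constants

The extremal markets concentrate the state prices near every second strike.

**Lemma 7** *Let $n\ge0$, $\lambda>\Lambda_n$, $N\ge5$, $I=[0,2N]$ and $A=\{s\in I;\ \operatorname{dist}(s,2\mathbb Z)\le\varepsilon\}$. Consider continuous piecewise affine functions on $I$ with kinks in $\{2,3,\dots,2N-2\}$. For small $\varepsilon>0$:*

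*a) Every such $f$ with at most $2n+4$ kinks satisfies $\int_Af\le\lambda\int_If^+$.*

*b) Some such $f_0$, vanishing off $[2,2N-2]$, satisfies $\int_Af_0\ge\frac{N-4}{N-3}\int_If_0^+>0$.*

**Proof.** *b)* Take $f_0(s)=\varepsilon-\operatorname{dist}(s,2\mathbb Z)$ on $[3,2N-3]$, and join it linearly to zero at $2$ and $2N-2$. Then $\int f_0^+=(N-3)\varepsilon^2$ and $\int_Af_0=(N-3)\varepsilon^2-(1-\varepsilon)\varepsilon^2$.

*a)* Choose $\kappa$ with $\sqrt{\lambda\Lambda_n}<\kappa<\lambda$, and put $M=4\lambda/\kappa^2$. We have $\int_Af=\sum_{j=0}^{2N}q_jf(j)$, where $q_j=\varepsilon^2$ for odd $j$, $q_j=2\varepsilon-\varepsilon^2$ for interior even $j$, and $q_0=q_{2N}=\varepsilon-\varepsilon^2/2$.

Call an odd node *tight* if it and both its neighbours are kinks, and *loose* otherwise. The nodes $1$ and $2N-1$ are loose. A run of $r$ successive tight nodes requires $2r+1$ kinks, so $r\le n+1$.

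For each interior node $i$ that is not a kink, add to $\sum q_jf(j)$ the null quantity

$$(-1)^iM\varepsilon^2\big(f(i-1)-2f(i)+f(i+1)\big).$$

Odd coefficients increase and even ones decrease, each by at most $4M\varepsilon^2$. For small $\varepsilon$, the new coefficients satisfy

$$\varepsilon/2\le q'_j\le2\varepsilon\quad(j\text{ even}),\qquad\varepsilon^2\le q'_j\le(1+4M)\varepsilon^2\quad(j\text{ odd}),$$

and $q'_j\ge M\varepsilon^2$ at loose nodes. By the splitting in Lemma 4*a*, it suffices to prove $\sum q'_jg(j)\le\lambda\int g^+$ for every $g$ that is alternating on the integer grid. On an edge with peak $i$ and trough $j$, integration up to distance $\delta\in[0,1]$ from the peak gives

$$\int_{\rm edge}g^+\ge(\delta-\delta^2/2)\,g(i)+(\delta^2/2)\,g(j).\tag{11}$$

We will choose one $\delta$ per edge so that, after adding these inequalities and multiplying by $\lambda$, the coefficients are at least $q'_j$ at peaks and at most $q'_j$ at troughs.

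If the peaks are odd, take $\delta=\varepsilon^{3/2}$ on the right edge of each peak and $\delta=0$ elsewhere. The coefficients have order $\varepsilon^{3/2}$ at peaks and are $O(\varepsilon^3)$ at troughs, as required.

If the peaks are even, let each peak divide a unit share between its edges. A peak next to a loose node gives the whole share to one edge facing a loose node. Inside a run of $r$ tight nodes there are $r-1\le n$ peaks. The $i$-th gives $t_i$ to its left edge and $1-t_i$ to its right edge. By (3), the two shares $t,t'$ facing any tight node satisfy $2(t^2+t'^2)\le\Lambda_n$. (For $n=0$ both vanish.)

Use $\delta=2\varepsilon t/\kappa$ on an edge with share $t$. For small $\varepsilon$, the coefficient at a peak is at least $(\lambda/\kappa)(1-\varepsilon/\kappa)\,2\varepsilon\ge2\varepsilon$. At a trough it is $2\lambda\varepsilon^2(t^2+t'^2)/\kappa^2$. This is at most $\varepsilon^2$ at a tight node and at most $M\varepsilon^2$ at a loose one. $\square$

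**Theorem 8** *Suppose that $\varphi$ is continuous and positive on an open interval $U\subset(0,\infty)$. Let $n\ge0$, $c>1$ and $1\le\gamma<\Gamma_n$. There are equally spaced strikes in $U$, as close as desired, and arbitrage free prices without spreads, such that there is a $GD$ at level $\gamma c$, but no $GD$ at level $c$ has at most $2n+4$ legs.*

**Proof.** Choose $\lambda>\Lambda_n$, $N\ge5$ and $\omega>1$ with $\gamma\lambda\omega<(N-4)/(N-3)$, and fix $\varepsilon$ as in Lemma 7. Transport that configuration affinely to a short interval $I$ around a fixed point of $U$, so that $\varphi_0\le\varphi\le\omega\varphi_0$ on $I$ for some $\varphi_0>0$. The admissible kinks become the strikes. Define

$$z=\frac{c\varphi_0}{\lambda\varphi(S)}\,1_{\{S\in A\}}+\beta\,1_{\{S\notin I\}},$$

with $\beta$ chosen so that $\mathbb E(z)=1$. As $I$ shrinks, $\beta\to1$, so we may assume $0<\beta\le c$. Put $\Pi(f)=\mathbb E(zf)$. If $f$ has at most $2n+4$ legs, then

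$$\Pi(f)\le c\varphi_0\int_If^++c\,\mathbb E\big(f^+1_{\{S\notin I\}}\big)\le c\,\mathbb E(f^+).$$

On the other hand,

$$\Pi(f_0)\ge\frac{c}{\lambda\omega}\,\frac{N-4}{N-3}\,\mathbb E(f_0^+)>\gamma c\,\mathbb E(f_0^+).$$

Both conclusions survive if $z$ is replaced by $(1-\eta)z+\eta$ with $\eta>0$ small. This discount factor is strictly positive, so the prices are arbitrage free. Proposition 1 completes the proof. $\square$

Taking $n=0$, four legs give no finite factor. Taking $\gamma=1$, no fixed number of legs detects every $GD$ at an unchanged level. For strikes in a fixed compact subinterval of $U$, the constant $C$ of Theorem 6*c* tends to $1$ as the gaps shrink. Thus, without spreads, the best factor for $2n+3$ or $2n+4$ legs tends to $\Gamma_n$.

**Remark 9** Some regularity of the law is necessary. Suppose that $K_j=j$ and that $S$, instead of having a density, is uniform on $\{1/2,3/2,\dots,m+1/2\}$. The portfolios vanishing at these atoms are the multiples of a single $f_0$, which has $f_0(j)=(-1)^{j+1}$ and $m$ legs. Under $\Pi(f)=(1-\eta)\mathbb E(f)+\eta f(1)$, selling $f_0$ is a $GD$ at every level.

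If any call is removed, the remaining $m+1$ securities form a basis of the pay-offs on the atoms. Their discount factor tends to $1$ as $\eta\to0$. Hence, for $c>1$ and small $\eta$, every $GD$ at level $c$ uses all the calls. $\square$

### 3.5 Numerical illustration

In Section 3.2 of Balbás *et al.* (2016), $\log S$ is normal with mean $-0.0425$ and variance $0.09$, the strikes are $0.82,0.84,\dots,1.40$, and $\alpha=89.5\%$. On this range $|(\log\varphi)'|<3.73$, so the constant of Theorem 6*c* is below $1.08$. Whatever the prices are, provided there are no spreads, a $GD$ at $89.5\%$ forces the following shorter ones.

| Consecutive strikes | 5 | 7 | 9 |
|---|---|---|---|
| Confidence level | 78.1% | 84.3% | 86.3% |

For the particular Black and Scholes prices used there, the exact log-normal law in fact gives no $GD$. The model's discount factor is below $1.01$ on $\{S>0.82\}$. On the complementary event all the listed pay-offs are affine in $S$. Only its risk-neutral probability (about $0.305$) and conditional mean (about $0.685$) matter. Both can be matched by a discount factor that is constant on each of $\{S\le0.6\}$ and $\{0.7\le S\le0.82\}$, and zero in between. These sets have probabilities of about $0.059$ and $0.154$, so the resulting $z$ is below $5.2$, while $c\approx9.52$.

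By Proposition 1 the size is zero. The reported value of $0.42\%$ may be an effect of discretizing the law.

## 4 Some implications

### 4.1 The good deal size

Suppose that Assumption 1 holds and that the prices $p_j>0$ are arbitrage free, with no spreads. The size $\tilde N_c$ is the largest value of $-\rho_c$ over portfolios with non-positive price whose short positions are worth at most one dollar. Corollary 9 of Balbás *et al.* (2016) gives

$$\tilde N_c=\min_{z\in\Delta_c}\operatorname{osc}(z),\tag{12}$$

where $\operatorname{osc}(z)$ is the length of the smallest interval containing $1$ and all the ratios $\mathbb E(zS_j)/p_j$. In particular, $\tilde N_1$ is the range of the expected returns of the listed securities.

Let $\tilde N_c^{(k)}$ be the largest size of a sub-market consisting of the riskless asset, the underlying and at most $k$ calls.

**Corollary 10** *Under these assumptions, let $n\ge1$, $k=2n+3$, $G=1+8(\Gamma_n-1)$ and $c=1/(1-\alpha)>1$. Then*

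$$\tilde N_{Gc}\le\tilde N_c^{(2k)}\le\tilde N_c\le\tilde N_c^{(2k)}+\frac{G-1}{G-1+\alpha}\,\tilde N_1 .$$

*Thus, restricting the investor to $2k$ calls loses $O(k^{-2})\tilde N_1/\alpha$ of the size, with an absolute implied constant.*

**Proof.** The middle inequality is clear. Put $\lambda=\tilde N_c^{(2k)}$. For a set $J$ of at most $k$ positive strikes, let $I_J$ consist of those $\mu$ for which some $z\in\Delta_c$ places $1$ and the ratios $\mathbb E(zS_j)/p_j$, $K_j\in J\cup\{0\}$, in $[\mu-\lambda,\mu]$.

Each $I_J$ is an interval. Any two of them meet, by (12) applied to the union of the two sets of strikes. They therefore have a common point $\mu$.

Consider the artificial quotes $\underline p_j=(\mu-\lambda)p_j$ and $\overline p_j=\mu p_j$. By Proposition 1, they admit no $GD$ at level $c$ with at most $k$ legs. Theorem 6*a* and Proposition 1 give $z\in\Delta_{Gc}$ with $\operatorname{osc}(z)\le\lambda$. This proves the first inequality.

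Finally, let $\eta=(G-1)/(G-1+\alpha)$. Then $(1-\eta)z+\eta\in\Delta_c$, and the convexity of $\operatorname{osc}$ gives $\tilde N_c\le(1-\eta)\lambda+\eta\tilde N_1$. $\square$

### 4.2 Convex interpolation

Call $F:\mathbb R\to\mathbb R$ *$M$-admissible* if it is convex and differentiable, with $M$-Lipschitz derivative.

**Corollary 11** *Let $n\ge1$, and assign an interval $[\underline p_a,\overline p_a]$ to each point $a$ of a finite set $E\subset\mathbb R$. Suppose that, for every subset of at most $2n+3$ points, some $M$-admissible function takes values in the assigned intervals at those points. Then some $\Gamma_nM$-admissible function does so on all of $E$.*

*The constant $\Gamma_n$ cannot be lowered, even if the intervals are single points and subsets of $2n+4$ points are tested.*

**Proof.** If $\sum w_a=\sum aw_a=0$, then $f(s)=\sum w_a(s-a)^+$ has compact support and $\sum w_aF(a)=\int fF''$. The restrictions to $E$ of $M$-admissible functions form the sum of a compact convex set and the space of affine functions. By separation, a suitable $F$ exists if and only if

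$$\sum_a\min\{w_a\underline p_a,w_a\overline p_a\}\le M\int f^+$$

for all such $w$. The same criterion holds for subsets of $E$.

This is Proposition 1*b* with Lebesgue measure in place of the law of $S$. Lemma 4 and Steps 1 and 2 of Theorem 6 only multiply the coordinates of $f$ by non-negative numbers, so they preserve compact support. They apply with $C=1$ and prove the first assertion.

For the second, take $E=\{2,\dots,2N-2\}$ and the values of a function with $F''=1_A$. By Lemma 7, any $2n+4$ points admit a $\lambda$-admissible interpolant, whereas the whole set requires a constant of at least $(N-4)/(N-3)$. Let $\lambda\downarrow\Lambda_n$ and $N\to\infty$. $\square$

For $n=1$ and exact data, the first assertion is the result of Drake (2024). The second shows that her factor $2$ is optimal and that a sixth point does not improve it.

## 5 Conclusion

For calls with a common maturity and the $CVaR$, good deals are local up to a controlled change of the confidence level. Under Assumption 1, five is the least number of legs for which this holds, and the change decays like $k^{-2}$, uniformly in the strikes and the spreads. Corollary 10 transfers the upper bound to the good deal size.

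The constants $\Gamma_n$ are exact for convex interpolation and, without spreads, in the limit of close strikes. For arbitrary strikes under Assumption 1, we have located the best factor between $\Gamma_n$ and $1+8(\Gamma_n-1)$, but have not determined it.
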